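# The Price of Momentum in BFGS: Sharp Worst-Case Complexity on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

The mL-BFGS method of Niu et al. builds its secant pairs from moving averages of parameters and gradients, with momentum $\beta$. We determine what this averaging costs on noise-free quadratics of dimension $d\ge2$ and condition number $\kappa$. Consider the undamped full-memory method with unit steps, an update at every iteration, and the identity divided by the smoothness constant as initial matrix. Its worst-case number of iterations to reduce the loss by a factor $\varepsilon<1/10$ is

$$
(1+o(1))\left[\frac{(d-1)\log\kappa}{2\log u}+\frac{(d-1)\log\kappa+\log(1/\varepsilon)}{2\log(1/\beta)}\right],\qquad u=\frac{1+\sqrt{5-4\beta}}2,
$$

as $\kappa\to\infty$ with $d$ and $\beta\in(0,1)$ fixed. For $\beta\ge1/2$, no prescribed non-increasing step-size schedule in $(0,1]$ improves the leading term. The same formula, with $\beta=1-\eta$, holds for ordinary BFGS with any constant step $\eta\in(0,1)$. That method therefore needs order $d\log\kappa$ iterations in the worst case. Finally, mL-BFGS with any memory, update period and damping thresholds, and a constant step in $(1-\beta,1]$, cannot guarantee a linear rate better than $\beta^2$, even in two dimensions.

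## 1 Introduction

Quasi-Newton (QN) methods minimize a loss $\mathcal L:\mathbb R^d\to\mathbb R$ by the iteration

$$
\theta_{t+1}=\theta_t-\eta_tH_tg_t, \tag{1}
$$

where $g_t$ is a gradient and $H_t$ is learned from changes in parameters and gradients. In stochastic training these changes are noisy. Niu et al. (2023) propose mL-BFGS, which replaces them by changes in exponential moving averages.

Their analysis suggests that this remedy has no drawback. Their Lemma 1 shows that averaging divides the gradient noise variance by $(1+\beta)/(1-\beta)$. Their Lemma 2 asserts that, on a noise-free quadratic, averaging leaves the Hessian approximation unchanged. Their Theorem 2 states a linear rate, with no claim that it is optimal. Ordinary BFGS converges superlinearly after $O(d\log\kappa)$ iterations (Rodomanov & Nesterov, 2021), so one may hope for a similar guarantee with momentum.

However, the proof of their Lemma 2 only shows that an averaged pair is an exact secant pair. The *direction* of that pair is dominated by old steps, and the direction decides what BFGS learns. We show that this removes the superlinear guarantee and delays convergence in proportion to the variance reduction.

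The main difficulty is the lower bound. The usual Krylov argument ends after $d$ iterations, when the gradients can span the whole space. We need a bound that lasts for about $d\log\kappa/(1-\beta)$ iterations. We obtain it by showing that, on a suitable quadratic, the method must learn every eigenvalue before it reaches the target accuracy.

Our contributions, all for quadratics with exact gradients, are the following.

1. We prove upper and lower bounds for undamped full-memory momentum BFGS with unit steps, an update at every iteration, and the standard initial matrix. The iteration counts match, including the leading constant, as $\kappa\to\infty$.

2. For $\beta\ge1/2$, we extend the lower bound to every prescribed non-increasing step-size schedule in $(0,1]$.

3. We show that, with unit steps, momentum $\beta$ produces exactly the matrices of ordinary BFGS with step $1-\beta$. This gives the sharp complexity of BFGS with any constant step in $(0,1)$. To our knowledge, no lower bound of order $d\log\kappa$ was known for that method.

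4. We prove that the rate $\beta^2$ remains a barrier for mL-BFGS with limited memory, rescaling, damping and any update period, at any constant step in $(1-\beta,1]$.

## 2 Preliminaries

For a pair $(s,y)$ with $s^Ty>0$, the BFGS update is

$$
H^+=\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}. \tag{2}
$$

It satisfies $H^+y=s$. Ordinary BFGS uses differences of consecutive iterates and gradients. Given $\beta\in(0,1)$, mL-BFGS instead keeps the averages

$$
\bar\theta_t=\beta\bar\theta_{t-1}+(1-\beta)\theta_t,\qquad \bar g_t=\beta\bar g_{t-1}+(1-\beta)g_t,
$$

with $\bar\theta_0=\theta_0$ and $\bar g_0=g_0$. Once every $T$ iterations, at times $k\ge T$, it forms

$$
s_k=\bar\theta_k-\bar\theta_{k-T},\qquad y_k=\bar g_k-\bar g_{k-T}. \tag{3}
$$

It then replaces $y$ by the damped vector $\hat y=\tau y+(1-\tau)s$. Here $\tau\in(0,1]$ is a continuous function of $s^Ty/s^Ts$. We need no other property of the damping rule, so $\tau\equiv1$ is allowed.

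The method starts with a warmup of gradient steps. Afterwards, $H_t$ is obtained by applying (2) with the latest at most $M$ damped pairs. The starting matrix for these updates is $(s^T\hat y/\hat y^T\hat y)I$, computed from the newest pair.

Logarithms are natural. The letter $C$ denotes positive constants that depend only on $\beta$ and may change from line to line. **For $\beta\ge1/2$ they are absolute constants.** We put

$$
u=\frac{1+\sqrt{5-4\beta}}2,\qquad c=1+\frac{\log(1/\beta)}{\log u}.
$$

Since $u^2-u=1-\beta$, we have $1<u\le1/\beta$ and $c\ge2$. Also $c\to2$ as $\beta\to1$, so $c$ is bounded on $[1/2,1)$.

## 3 Momentum BFGS

To isolate the effect of averaging, we first study the method with $T=1$, full memory, no damping and no rescaling. We call it **mBFGS**. It starts from $H_0=I$, takes the step (1), and obtains $H_{t+1}$ from $H_t$ and $(s_{t+1},y_{t+1})$ by (2). This section uses two assumptions.

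**AS 1.** $\mathcal L(\theta)=\frac12\theta^TB\theta$ with $\kappa^{-1}I\preceq B\preceq I$ and $d\ge2$. Gradients are exact, and $\theta_0\ne0$.

**AS 2.** The step sizes are prescribed in advance and satisfy $1\ge\eta_0\ge\eta_1\ge\cdots>0$.

By translation and scaling, AS 1 covers every $\Lambda$-smooth, $(\Lambda/\kappa)$-strongly convex quadratic with $H_0=I/\Lambda$.

### 3.1 Momentum Pairs: A Hidden Reduction of the Step Size

Under AS 1 we have $y_t=Bs_t$, as Niu et al. observe. The next lemma identifies the run of ordinary BFGS that produces the same Hessian approximations.

**Lemma 1.** *With unit steps, the averages $\bar\theta_t$ and matrices $H_t$ of mBFGS are exactly the iterates and matrices of ordinary BFGS with constant step $1-\beta$, started from $\theta_0$ and $H_0$.*

For the value $\beta=0.999$ used in their training experiments, the equivalent step is $0.001$.

### 3.2 Rank-one Form: How Fast Curvature Is Learned

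Set

$$
e_t=B^{1/2}\theta_t,\qquad K_t=B^{1/2}H_tB^{1/2},\qquad v_t=\frac{B^{1/2}s_t}{1-\beta},\qquad v_0=0.
$$

Let $\Pi_t$ be the orthogonal projection onto $v_t^\perp$. Then $\|e_t\|^2=2\mathcal L(\theta_t)$, and (1)–(3) become

$$
e_{t+1}=e_t-\eta_tK_te_t,\quad v_{t+1}=\beta v_t-\eta_tK_te_t,\quad I-K_{t+1}=\Pi_{t+1}(I-K_t)\Pi_{t+1}. \tag{4}
$$

Define $R_0=(I-B)^{1/2}$ and $R_t=\Pi_tR_{t-1}$. Then $\|R_t\|\le1$ and $K_t=I-R_tR_t^T$. The matrices $K_t$ need not increase with $t$, but reversing the two factors gives a sequence that does. We set

$$
A_t=I-R_t^TR_t,\qquad z_t=R_t^Te_t,\qquad q_t=z_t^TA_tz_t,
$$

and, for $t\ge1$,

$$
a_t=\frac{\|v_t\|^2}{\eta_{t-1}^2},\qquad x_t=\frac{q_{t-1}}{a_t}.
$$

**Lemma 2.** *We have $v_t\ne0$ for all $t\ge1$, so mBFGS is well defined. For $t\ge0$,*

$$
A_{t+1}=A_t+\frac{A_tz_tz_t^TA_t}{a_{t+1}},\qquad z_{t+1}=(I-\gamma_tA_{t+1})z_t, \tag{5}
$$

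*where $0<\gamma_t\le1$, and $\gamma_t=1$ if $\eta_t=1$. For $t\ge1$, with $\varphi(x)=x(1+x)/(\beta+x)^2$,*

$$
\det A_t=(1+x_t)\det A_{t-1},\qquad a_{t+1}\ge(\beta+x_t)^2a_t,\qquad x_{t+1}\le\varphi(x_t)\le1/\beta. \tag{6}
$$

**Analysis -** The matrices $A_t$ start at $B$ and are bounded above by $I$, so their determinant measures how much curvature has been learned. The map $\varphi$ has two fixed points. At $x=0$ nothing is learned, and the squared length $a_t$ of the momentum direction shrinks by $\beta^2$ per step. At $x=u-\beta$, both $a_t$ and $\det A_t$ grow by $u^2$ per step. The next lemma shows that, with unit steps, these two regimes account for the whole run up to a factor $e^{O(d)}$.

**Lemma 3.** *With unit steps, for every $n\ge1$,*

$$
e^{-Cd}\le\frac{a_{n+1}}{a_2\,\beta^{2(n-1)}\,(\det A_n/\det A_1)^{c}}\le e^{Cd}.
$$

*If $\beta\ge1/2$, the left inequality holds for every schedule satisfying AS 2.*

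### 3.3 Krylov Barrier: Every Eigenvalue Must Be Learned

Slow learning does not by itself imply slow convergence, since a method could reach the optimum with a poor Hessian approximation. The following lemma connects the two, for any number of iterations.

**Lemma 4.** *Let $m\times m$ symmetric matrices $0\prec J_t\prec I$ and vectors $\zeta_t$ satisfy*

$$
J_{t+1}=J_t+\omega_tJ_t\zeta_t\zeta_t^TJ_t,\qquad \zeta_{t+1}=(I-\gamma_tJ_{t+1})\zeta_t,
$$

*with $\omega_t\ge0$ and $0<\gamma_t\le1$. Suppose $J_0\zeta_0,\dots,J_0^m\zeta_0$ are linearly independent. Let $\rho$ be the squared distance from $\zeta_0$ to the span of the first $m-1$ of these vectors. Then, for every $n$,*

$$
\|\zeta_n\|^2\ge\rho\Big(1-\frac{2n}{\operatorname{tr}J_n^{-1}}\Big).
$$

**Analysis -** The number $\rho$ is the smallest squared error that a Krylov method can reach in $m-1$ steps. To get below $\rho/2$ in $n$ steps, the recursion must raise *all* eigenvalues of $J_n$ above $1/(4n)$.

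### 3.4 Putting the Pieces Together

Let $m=d-1$, $\kappa\ge16m^2$ and $0<\rho\le1$. Put $w=(m^{-1/2},\dots,m^{-1/2},1)\in\mathbb R^m$. Let $D$ be lower bidiagonal with $D_{jj}=1/w_j$ and $D_{j,j-1}=-1/w_{j-1}$. Our hard instance is

$$
J_0=\frac{2m}{\kappa}D^TD,\qquad B=\operatorname{diag}(1,J_0),\qquad e_0=\big(1,\ \sqrt\rho\,(I-J_0)^{-1/2}w\big). \tag{7}
$$

The first coordinate puts a large step into the moving average. The other coordinates form a chain whose eigenvalues lie between $1/\kappa$ and $8m^2/\kappa$. Lemma 4 forces the determinant to grow by about $\kappa^{d-1}$, and Lemma 3 converts that growth into time.

## 4 Theoretical Guarantees

We first bound the worst-case loss and then convert the bounds into iteration counts. All proofs are in the appendix.

### 4.1 Convergence Analysis

For fixed $d,\kappa,\beta$ and step sizes, let $W_t$ be the supremum of $\mathcal L(\theta_t)/\mathcal L(\theta_0)$ over all instances satisfying AS 1.

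**Theorem 1.** *Let $\beta\in(0,1)$, $d\ge2$ and $\kappa\ge2/(1-\beta)$. For mBFGS with unit steps and every $t\ge1$,*

$$
\min\left\{\frac1{10},\ \beta^{2t}\Big(\frac{\kappa}{Cd^2t^2}\Big)^{c(d-1)}\right\}\ \le\ W_t\ \le\ \beta^{2t}\,(C\kappa)^{c(d-1)}. \tag{8}
$$

*If $\beta\ge1/2$, the lower bound holds for every schedule satisfying AS 2.*

With unit steps, $W_t^{1/t}\to\beta^2$. Thus the worst-case linear rate of mBFGS is independent of $\kappa$ in this range, and it is exactly $\beta^2$.

**Remark 1.** A restriction on $\kappa$ of this order is necessary. By (4), unit steps always give $W_t\le(1-1/\kappa)^{2t}$, which is a better rate when $\kappa<1/(1-\beta)$.

**Corollary 1.** *Let $\eta\in(0,1)$, $d\ge2$ and $\kappa\ge2/\eta$. Ordinary BFGS with $H_0=I$ and constant step $\eta$ satisfies both bounds in (8) with $\beta=1-\eta$.*

The next theorem restores the remaining components of mL-BFGS. Its instance is scaled so that the warmup uses the standard gradient step $1/\|B\|$.

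**Theorem 2.** *Consider mL-BFGS as described in Section 2, with one parameter block, any finite $M,T\ge1$, at least one warmup step, and a constant step $\eta\in(1-\beta,1]$. For every $r\in(0,\beta)$ there is a $2\times2$ matrix $B\succ0$, with $\|B\|=1/\eta$ and condition number below $1/(1-\beta)$, such that on $\mathcal L(\theta)=\frac12\theta^TB\theta$ with exact gradients,*

$$
\liminf_{t\to\infty}\mathcal L(\theta_t)^{1/t}\ge r^2
$$

*for all $\theta_0$ in a nonempty open cone.*

These losses satisfy the smoothness and Polyak–Łojasiewicz assumptions of Niu et al. Hence no refinement of their analysis can give a contraction factor below $\beta^2$ throughout this class. Gradient descent already attains $\beta^2$ on it. For the excluded steps $\eta\le1-\beta$, even the exact inverse Hessian gives a factor $(1-\eta)^2\ge\beta^2$.

### 4.2 Complexity Analysis

Let $N$ be the least $t$ with $W_t\le\varepsilon$, and define

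$$
N^*=\frac{c(d-1)\log\kappa+\log(1/\varepsilon)}{2\log(1/\beta)}.
$$

This equals the bracketed expression in the abstract.

**Corollary 2.** *Let $0<\varepsilon<1/10$. For unit-step mBFGS as in Theorem 1, and for ordinary BFGS as in Corollary 1,*

$$
N^*-\frac{Cd\log(d+N^*)}{1-\beta}\ \le\ N\ \le\ N^*+\frac{Cd}{1-\beta}.
$$

*For $\beta\ge1/2$, the lower bound also holds for mBFGS under AS 2.*

For the two constant-step methods, $N/N^*\to1$ as $\kappa\to\infty$ with $d$ and $\beta$ fixed, uniformly in $\varepsilon$. For $\beta\ge1/2$, we have $N=\Theta(N^*)$ once $\kappa$ exceeds a fixed power of $d/(1-\beta)$.

**Table 1:** Worst-case iteration counts under AS 1. The last two rows hold as $\kappa\to\infty$.

| Method | Iterations | Type of bound |
|---|---|---|
| BFGS, unit steps (Rodomanov & Nesterov, 2021) | $O(d\log\kappa+\log(1/\varepsilon))$ | upper |
| BFGS, constant step $1-\beta$ | $(1+o(1))N^*$ | upper and lower |
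| mBFGS, unit steps | $(1+o(1))N^*$ | upper and lower |

Let $b=(1+\beta)/(1-\beta)$ be the variance reduction factor of Niu et al. As $\beta\to1$,

$$
N^*=(1+o(1))\,\frac b4\,\big(2(d-1)\log\kappa+\log(1/\varepsilon)\big).
$$

So the worst-case number of gradient evaluations grows linearly in $b$, as it would if the batch were enlarged by that factor. At $\beta=0.999$, each factor of ten in $\kappa$ adds about $2300(d-1)$ to $N^*$.

## 5 Related Works

The closest earlier example is due to Powell (1986). He analyzed unit-step BFGS on a quadratic in two variables and found a delay logarithmic in the initial Hessian error. Reducing BFGS to a scalar recursion follows his approach. For unit steps in dimension $d$, Rodomanov & Nesterov (2021, Theorem 4.2) prove

$$
\mathcal L(\theta_t)\le\kappa\,[2(\kappa^{d/t}-1)]^t\,\mathcal L(\theta_0).
$$

Rodomanov (2024) and Jin et al. (2024) give global upper bounds with line searches. Ding et al. (2026, Proposition 4.1) give a sharp lower bound on the best gradient norm along an Armijo–Wolfe run, using a dimension larger than the number of iterations. Our lower bound concerns runs much longer than the dimension.

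Several of our tools are classical. The projection form in (4) is well known; see Gower & Richtárik (2017). Tracking the trace and determinant is standard in QN analysis (Byrd & Nocedal, 1989). The instance (7) adapts the chain quadratic of Nesterov (2004), and the proof of Lemma 4 uses Christoffel's modification of orthogonal polynomials (Szegő, 1975). With exact line searches, BFGS coincides with conjugate gradients on quadratics (Nazareth, 1979). Lemma 4 gives a one-sided comparison without line searches.

Other ways to protect secant pairs from noise include a separate batch for curvature (Moritz et al., 2016) and a longer differencing interval (Xie et al., 2020). Our bounds do not apply to those methods.

## 6 Conclusion

On quadratics, momentum in the secant pairs of unit-step mBFGS is equivalent to shortening the step of ordinary BFGS. We determined the worst-case cost of both, including the leading constant, and showed that the rate $\beta^2$ also limits mL-BFGS. The sharp count is proved only for full memory, period one, and no damping or rescaling. It does not cover the endpoint $\beta=0$, which is ordinary BFGS with unit steps. Our results also leave room for the stabilizing effect that Niu et al. observe with noisy gradients.

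## A Appendix

Section A.1 proves the four lemmas. Section A.2 proves Theorem 1 and the corollaries, and Section A.3 proves Theorem 2.

### A.1 Proof of Lemmas

#### A.1.1 Proof of Lemma 1

For $t\ge1$, the definition of $\bar\theta_t$ gives $(1-\beta)(\theta_t-\bar\theta_t)=\beta s_t$. Since $H_tBs_t=s_t$, we get $(I-H_tB)(\theta_t-\bar\theta_t)=0$. This also holds at $t=0$. Hence $\theta_{t+1}=(I-H_tB)\bar\theta_t$, and

$$
\bar\theta_{t+1}=\bar\theta_t-(1-\beta)H_tB\bar\theta_t.
$$

The next pair is $s_{t+1}=\bar\theta_{t+1}-\bar\theta_t$ with $y_{t+1}=Bs_{t+1}$. This is the ordinary secant pair of the displayed iteration. ∎

#### A.1.2 Proof of Lemma 2

Write $\eta=\eta_t$ and $p_t=-\langle v_t,e_t\rangle$. The definitions give

$$
K_tv_t=v_t,\qquad R_t^Tv_t=0,\qquad R_t^TK_t=A_tR_t^T,\qquad q_t=e_t^TK_t(I-K_t)e_t\ge0.
$$

Expanding (4), we obtain

$$
\begin{aligned}
p_{t+1}&=\beta(1-\eta)p_t+\eta q_t+\eta(1-\eta)\|K_te_t\|^2,\\
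\|v_{t+1}\|^2&=\beta^2\|v_t\|^2+2\beta\eta p_t+\eta^2\|K_te_t\|^2.
\end{aligned} \tag{9}
$$

Since $p_0=0$, induction gives $p_{t+1}\ge\eta_tq_t\ge0$.

**The momentum direction.** We have $v_1=-\eta_0Be_0\ne0$. If $t\ge1$ and $v_t\ne0$, then

$$
\langle v_{t+1},v_t\rangle=\beta\|v_t\|^2+\eta_tp_t\ge\Big(\beta+\frac{\eta_t}{\eta_{t-1}}x_t\Big)\|v_t\|^2\ge\frac{\eta_t}{\eta_{t-1}}(\beta+x_t)\|v_t\|^2>0. \tag{10}
$$

So $v_{t+1}\ne0$, and Cauchy–Schwarz gives $a_{t+1}\ge(\beta+x_t)^2a_t$.

**The matrix.** We have $R_t^Tv_{t+1}=-\eta A_tz_t$. Substituting this into $A_{t+1}=I-R_t^T\Pi_{t+1}R_t$ gives the first identity in (5). That identity implies the determinant formula in (6), and also

$$
A_{t+1}z_t=(1+x_{t+1})A_tz_t. \tag{11}
$$

**The vector.** We compute

$$
z_{t+1}=R_t^T\Big(e_{t+1}+\frac{p_{t+1}}{\|v_{t+1}\|^2}v_{t+1}\Big)=z_t-\eta\Big(1+\frac{p_{t+1}}{\|v_{t+1}\|^2}\Big)A_tz_t.
$$

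By (11), the second identity in (5) holds with

$$
\gamma_t=\frac{\eta(\|v_{t+1}\|^2+p_{t+1})}{\|v_{t+1}\|^2+\eta^2q_t}=1-\frac{(1-\eta)(\beta^2\|v_t\|^2+\beta\eta p_t)}{\|v_{t+1}\|^2+\eta^2q_t}.
$$

The last equality uses (9). Thus $0<\gamma_t\le1$, and $\gamma_t=1$ when $\eta=1$.

Finally, $0\prec A_t\preceq I$, so for $t\ge1$,

$$
q_t=z_{t-1}^TA_t(I-\gamma_{t-1}A_t)^2z_{t-1}\le z_{t-1}^TA_tz_{t-1}=(1+x_t)x_ta_t.
$$

Dividing by $a_{t+1}$ gives $x_{t+1}\le\varphi(x_t)$. The bound $\varphi\le1/\beta$ follows from $x\le\beta+x$ and $\beta(1+x)\le\beta+x$. ∎

#### A.1.3 Proof of Lemma 3

Put $x_*=u-\beta$. Then $1+x_*=u^2$ and $\varphi(x_*)=x_*$, so $0<x_*\le1/\beta$. Define

$$
\psi(x)=2\log(\beta+x)-2\log\beta-c\log(1+x).
$$

The choice of $c$ gives $\psi(0)=\psi(x_*)=0$. Since $|\psi''|\le C$ on $[0,1/\beta]$, the interpolation remainder formula gives

$$
|\psi(x)|\le Cx|x-x_*|\qquad(0\le x\le1/\beta). \tag{12}
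$$

**A decreasing function.** We construct $V:[0,1/\beta]\to[0,C]$, with Lipschitz constant at most $C$, such that

$$
x|x-x_*|\le C\big(V(x)-V(\varphi(x))\big). \tag{13}
$$

Direct calculation gives

$$
\varphi(x)-x=\frac{x(x_*-x)(x+u+\beta-1)}{(\beta+x)^2},\qquad \varphi'(x)=\frac{\beta+(2\beta-1)x}{(\beta+x)^3}.
$$

If $\beta\ge1/2$, then $\varphi$ is increasing, so $\varphi(x)$ lies between $x$ and $x_*$. Also $|\varphi(x)-x|\ge x|x-x_*|/3$ on $[0,1/\beta]$. Hence $V(x)=|x-x_*|$ satisfies (13).

If $\beta<1/2$, take $V(x)=1-\min\{x/x_*,x_*/x\}$, with $V(0)=1$. For $x>0$,

$$
\frac{d\log\varphi}{d\log x}=1+\frac{x}{1+x}-\frac{2x}{\beta+x}\in(-1,1).
$$

Therefore $(V(x)-V(\varphi(x)))/(x|x-x_*|)$ is positive and continuous away from $0$ and $x_*$. Its limits at these two points are $(\beta^{-2}-1)/x_*^2$ and $(1-|\varphi'(x_*)|)/x_*^2$. Both are positive, so compactness gives (13).

**Unit steps.** For $t\ge1$, define

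$$
\xi_t=\beta^{-2}(\operatorname{tr}A_t-\operatorname{tr}A_{t-1})=\frac{\|A_{t-1}z_{t-1}\|^2}{\beta^2a_t},\qquad S_t=(\beta+x_t)^2a_t.
$$

Since $A_t\preceq I$, we have $\sum_t\xi_t\le d/\beta^2$. By (5) and (11),

$$
\|z_t-z_{t-1}\|^2=\|A_tz_{t-1}\|^2=\beta^2(1+x_t)^2\xi_ta_t\le\xi_tS_t.
$$

With unit steps, $p_t=q_{t-1}$ and $e_{t+1}=R_tz_t$. So the component of $v_{t+1}$ along $v_t$ is $(\beta+x_t)v_t$, and its orthogonal component is $\Pi_t(e_{t+1}-e_t)=R_t(z_t-z_{t-1})$. Thus

$$
S_t\le a_{t+1}\le(1+\xi_t)S_t. \tag{14}
$$

Next,

$$
q_t=z_{t-1}^TA_t(I-A_t)^2z_{t-1}\ge(1+x_t)x_ta_t-2\|A_tz_{t-1}\|^2\ge S_t(\varphi(x_t)-2\xi_t).
$$

With (14), this gives $(1+\xi_t)x_{t+1}\ge\varphi(x_t)-2\xi_t$. Using (6), we conclude that

$$
0\le\varphi(x_t)-x_{t+1}\le3\xi_t/\beta.
$$

For $t\ge2$ we have $x_t\le1/\beta$. Hence (12) and (13) imply

$$
\sum_{t=2}^n|\psi(x_t)|\le C\sum_{t=2}^n\big(V(x_t)-V(x_{t+1})+C\xi_t\big)\le Cd.
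$$

By (14), $\log(a_{t+1}/a_t)$ differs by at most $\xi_t$ from $2\log\beta+c\log(1+x_t)+\psi(x_t)$. Summing over $t=2,\dots,n$ and using the determinant formula proves both inequalities.

**General schedules with $\beta\ge1/2$.** The function $\psi$ is concave in the variable $\log(1+x)$, so $\psi\ge0$ on $[0,x_*]$. Let $V_+(x)=\max\{x-x_*,0\}$ and $t\ge2$.

If $x_t\le x_*$, then $x_{t+1}\le\varphi(x_t)\le x_*$. If $x_t>x_*$, then

$$
V_+(x_t)-V_+(x_{t+1})\ge x_t-\varphi(x_t)\ge|\psi(x_t)|/C.
$$

In both cases $\psi(x_t)\ge-C(V_+(x_t)-V_+(x_{t+1}))$. Thus $\sum_{t=2}^n\psi(x_t)\ge-C$. Summing $\log(a_{t+1}/a_t)\ge2\log(\beta+x_t)$ now proves the left inequality. ∎

#### A.1.4 Proof of Lemma 4

We associate a polygon with the pair $(J,\zeta)$ and follow its vertices.

**The polygon.** Let $0\prec J\prec I$, and suppose $J\zeta,\dots,J^m\zeta$ are independent. Define the spectral measure $\mu$ by $\int f\,d\mu=\zeta^Tf(J)\zeta$. It has exactly $m$ atoms, located at the eigenvalues $\lambda_i$ of $J$.

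Let $P_0,\dots,P_m$ be its orthogonal polynomials, with $\deg P_j=j$ and $P_j(0)=1$. In particular, $P_m(\lambda)=\prod_i(1-\lambda/\lambda_i)$. We use the classical fact that the zeros of each $P_j$ are real and lie in the convex hull of the atoms (Szegő, 1975, §3.3). They therefore lie in $(0,1)$. Define

$$
X_j=\operatorname{tr}J^{-1}+P_j'(0),\qquad Y_j=\int\frac{P_j(\lambda)}{\lambda}\,d\mu\qquad(0\le j\le m).
$$

Then $X_0=\operatorname{tr}J^{-1}$ and $(X_m,Y_m)=(0,0)$.

Let $\mathcal V_j=\operatorname{span}\{J\zeta,\dots,J^j\zeta\}$, with $\mathcal V_0=\{0\}$. Let $r_j$ be the projection of $\zeta$ onto $\mathcal V_j^\perp$. For $j<m$, put

$$
Q_j=(P_j-P_{j+1})/\lambda,\qquad \ell_j=Q_j(0)=X_j-X_{j+1}.
$$

The vector $Q_j(J)\zeta$ lies in $\ell_j\zeta+\mathcal V_j$. It is orthogonal to $\mathcal V_j$, because $\int Q_j\lambda^i\,d\mu=0$ for $1\le i\le j$. Hence $Q_j(J)\zeta=\ell_jr_j$. This vector is nonzero, since $Q_j$ has degree $j<m$.

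We have $r_j\perp P_{j+1}(J)\zeta$ and $P_j(J)\zeta\in\zeta+\mathcal V_j$. Therefore

$$
\ell_j\,r_j^TJr_j=\langle r_j,(P_j-P_{j+1})(J)\zeta\rangle=\|r_j\|^2.
$$

Also $Y_j-Y_{j+1}=\int Q_j\,d\mu=\ell_j\|r_j\|^2$. Altogether,

$$
\ell_j=\frac{\|r_j\|^2}{r_j^TJr_j}>0,\qquad X_j=\sum_{i=j}^{m-1}\ell_i,\qquad Y_j=\sum_{i=j}^{m-1}\ell_i\|r_i\|^2. \tag{15}
$$

For $h\ge0$, say that the pair has property $\mathcal I(h)$ if

$$
Y_j\ge\rho(X_j-h)\qquad\text{for all }0\le j\le m.
$$

The initial pair has $\|r_j\|^2\ge\|r_{m-1}\|^2=\rho$ for $j<m$. By (15) it has property $\mathcal I(0)$.

**A matrix update preserves $\mathcal I(h)$.** Let $\tilde J=J+\omega J\zeta\zeta^TJ\prec I$ with $\omega\ge0$. Then $\tilde J\zeta$ is a positive multiple of $J\zeta$, and the range of $\tilde J-J$ lies in $\mathcal V_1$. By induction on $j$, all spaces $\mathcal V_j$ are unchanged. So are the independence assumption and the vectors $r_j$.

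For $j\ge1$ we have $r_j\perp J\zeta$, so $\ell_j$ is unchanged. The number $\ell_0$ can only decrease. By (15), vertex $0$ moves along its edge toward vertex $1$, and the other vertices stay fixed. This preserves $\mathcal I(h)$.

**Half a vector update turns $\mathcal I(h)$ into $\mathcal I(h+\gamma)$.** Let $\tilde\zeta=(I-\gamma J)^{1/2}\zeta$ with $0<\gamma\le1$. The new measure is $(1-\gamma\lambda)\mu$, which still has $m$ atoms. Denote its orthogonal polynomials by $\tilde P_j$.

For $j<m$, the polynomial $(1-\gamma\lambda)\tilde P_j$ has degree $j+1$ and equals $1$ at $0$. It is $\mu$-orthogonal to all polynomials of degree below $j$. Hence, for some real $\alpha$,

$$
(1-\gamma\lambda)\tilde P_j=\alpha P_{j+1}+(1-\alpha)P_j. \tag{16}
$$

At $\lambda=1/\gamma\ge1$ the left side vanishes, while $P_j$ and $P_{j+1}$ are nonzero with opposite signs. Thus $0<\alpha<1$.

Differentiate (16) at $0$. Separately, divide it by $\lambda$ and integrate against $\mu$. The two results give

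$$
(\tilde X_j-\gamma,\ \tilde Y_j)=\alpha(X_{j+1},Y_{j+1})+(1-\alpha)(X_j,Y_j).
$$

So $\tilde Y_j\ge\rho(\tilde X_j-\gamma-h)$. For $j=m$ this inequality is trivial.

**Conclusion.** Each iteration consists of one matrix update and two half updates. Hence $(J_n,\zeta_n)$ has property $\mathcal I(2n)$. For this pair, (15) and $\|r_i\|\le\|\zeta_n\|$ give

$$
\|\zeta_n\|^2X_0\ge Y_0\ge\rho(X_0-2n).
$$

Divide by $X_0=\operatorname{tr}J_n^{-1}$. ∎

### A.2 Proof of Theorem 1 and the Corollaries

Throughout, $m=d-1$. Note that $cm\ge d$.

#### A.2.1 Upper Bound

The case $t=1$ follows from $\|e_1\|\le\|e_0\|$. Let $t\ge2$.

The matrix $R_1$ is singular, so $A_1$ has an eigenvalue equal to $1$. Since $A_1\succeq B$, it follows that $\det A_1\ge\kappa^{-m}$. Also

$$
a_2\le(\|K_0e_0\|+\|K_1e_1\|)^2\le4\|e_0\|^2.
$$

As $\det A_{t-1}\le1$ and $c\ge1$, Lemma 3 gives

$$
a_t\le e^{Cd}\beta^{2t}\kappa^{cm}(\det A_{t-1})\|e_0\|^2.
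$$

All eigenvalues of $A_{t-1}$ lie in $(0,1]$, so the smallest is at least $\det A_{t-1}$. Therefore

$$
(\det A_{t-1})\|z_{t-1}\|^2\le q_{t-1}=x_ta_t\le a_t/\beta.
$$

Since $e_t=R_{t-1}z_{t-1}$, we obtain

$$
\max\{a_t,\|e_t\|^2\}\le e^{Cd}\beta^{2t}\kappa^{cm}\|e_0\|^2. \tag{17}
$$

This proves the upper bound in (8).

#### A.2.2 Lower Bound

Fix $n\ge1$. Assume either unit steps, or AS 2 with $\beta\ge1/2$. In both cases the left inequality of Lemma 3 holds.

**Block instances.** Let $B=\operatorname{diag}(1,J_0)$ with $0\prec J_0\preceq I/2$, and let $e_0=(1,(I-J_0)^{-1/2}\zeta_0)$. Then $a_1=\|Be_0\|^2\ge1$ and $z_0=(0,\zeta_0)$. By (5),

$$
A_t=\operatorname{diag}(1,J_t),\qquad z_t=(0,\zeta_t),
$$

and $(J_t,\zeta_t)$ follows the recursion of Lemma 4. Moreover, $\|\zeta_t\|\le\|e_t\|$, and $\|\zeta_t\|$ is non-increasing.

We check that $J_t\prec I$. The matrix $R_0$ has rank $d-1$. The vector $v_1$ is outside its range, because the first coordinate of $v_1$ is nonzero. Hence $R_1$ has range $v_1^\perp$. By (10), $v_{t+1}\notin v_t^\perp$, so by induction $R_t$ has range $v_t^\perp$ for every $t\ge1$. Thus $I-A_t$ has rank $d-1$, which means $J_t\prec I$.

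**Case 1: $\kappa\ge200d^2n$.** Use the instance (7), for which $\zeta_0=\sqrt\rho\,w$.

We have $\|D\|\le2\sqrt m$ and $\|w\|^2\le2$. The matrix $D^{-1}$ is lower triangular with $(D^{-1})_{ij}=w_i$ for $j\le i$. Its squared Frobenius norm is at most $2m$. Consequently,

$$
\kappa^{-1}I\preceq J_0\preceq\frac{8m^2}{\kappa}I\preceq\tfrac12I,\qquad \|\zeta_0\|^2\le2\rho,\qquad \|e_0\|^2\le5,\qquad x_1\le1.
$$

The vector $Dw$ is the first standard basis vector, and $J_0\zeta_0$ is a nonzero multiple of that vector. The matrix $J_0$ is tridiagonal with nonzero subdiagonal entries. So $J_0\zeta_0,\dots,J_0^j\zeta_0$ span the first $j$ coordinate directions, for each $j\le m$. Since $w_m=1$, Lemma 4 applies with the same $\rho$ as in (7).

If $W_n\ge1/10$ there is nothing to prove. Otherwise choose $\rho\in(10W_n,1]$. Then $\|\zeta_n\|^2\le5W_n<\rho/2$, so Lemma 4 gives $\operatorname{tr}J_n^{-1}<4n$. The AM–GM inequality yields $\det J_n\ge(m/(4n))^m$. Since $\det J_1\le2(8m^2/\kappa)^m$,

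$$
\prod_{t=2}^n(1+x_t)=\frac{\det J_n}{\det J_1}\ge\frac12\Big(\frac{\kappa}{32mn}\Big)^m>3. \tag{18}
$$

Hence some $k\in\{2,\dots,n\}$ has $x_k\ge1/n$. Take the last such $k$. Using $x_k\le1/\beta$, we get

$$
\det J_{k-1}\ge\frac{\det J_n}{3(1+1/\beta)},\qquad a_k=\frac{q_{k-1}}{x_k}\le2n\rho.
$$

Apply Lemma 3 at index $k-1$, together with $a_2\ge\beta^2$ and (18). This gives

$$
2n\rho\ge e^{-Cd}\beta^{2n}\Big(\frac{\kappa}{32mn}\Big)^{cm}.
$$

Let $\rho$ decrease to $10W_n$. Since $cm\ge d$, the factor $20ne^{Cd}$ can be absorbed into $(Cn)^{cm}$. The lower bound in (8) follows.

**Case 2: $2/(1-\beta)\le\kappa<200d^2n$.** For $C\ge1000$, the claimed lower bound is at most $\beta^{2n}/(5n)$. We show that $W_n\ge\beta^{2n}/(5n)$.

It suffices to work in two dimensions. Adding decoupled coordinates on which $\theta_0$ vanishes does not change the run.

Take the block instance with scalar $J_0=(1-\beta)/2$ and $\zeta_0=\delta\in[0,1]$. Then $\|e_0\|^2\le3$. The number $J_n$ is continuous in $\delta$ and equals $J_0$ at $\delta=0$. Whenever $J_n\le1-\beta$, each of the first $n$ steps multiplies $\zeta_t$ by at least $\beta$.

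If $J_n\le1-\beta$ at $\delta=1$, then $\zeta_n^2\ge\beta^{2n}$. Otherwise choose $\delta$ with $J_n=1-\beta$. Then $\prod_{t=1}^n(1+x_t)=2$, so some $k\le n$ has $x_k\ge(\log2)/n$. By (6), $a_k\ge\beta^{2(k-1)}$. Hence

$$
\zeta_n^2\ge\beta^{2(n-k+1)}\zeta_{k-1}^2\ge\beta^{2(n-k+1)}x_ka_k\ge\frac{\log2}{n}\,\beta^{2n}.
$$

In either case $W_n\ge\zeta_n^2/3\ge\beta^{2n}/(5n)$. ∎

#### A.2.3 Proof of Corollary 1

By Lemma 1, the iterates of ordinary BFGS are the averages $\bar\theta_t$ of unit-step mBFGS. They satisfy $B^{1/2}\bar\theta_t=e_t-\beta v_t$. Since $\langle e_t,v_t\rangle=-p_t\le0$,

$$
\|e_t\|\le\|B^{1/2}\bar\theta_t\|\le\|e_t\|+\sqrt{a_t}.
$$

The lower bound follows from Theorem 1. The upper bound follows from (17) for $t\ge2$. For $t=1$ it holds because the first step does not increase the loss. ∎

#### A.2.4 Proof of Corollary 2

The upper bound in (8) is at most $\varepsilon$ once

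$$
t\ge N^*+\frac{cm\log C}{2\log(1/\beta)}.
$$

For the lower bound we may assume $1\le N\le N^*$. Since $W_N\le\varepsilon<1/10$, (8) gives

$$
N\ge N^*-\frac{cm\log(Cd^2N^2)}{2\log(1/\beta)}.
$$

Both claims follow from $\log(1/\beta)\ge1-\beta$. ∎

### A.3 Proof of Theorem 2

Let $f=(1,0)$ and

$$
\hat\Lambda=\tau(1/\eta)/\eta+1-\tau(1/\eta)\in[1,1/\eta].
$$

Choose $r_1$ with $\max\{r,1-\eta\}<r_1<\beta$, and set

$$
B=\operatorname{diag}(1/\eta,\lambda),\qquad \eta\lambda=\hat\Lambda(1-r_1).
$$

Then $1-\beta<1-r_1\le\eta\lambda<1$, so $B$ has the stated norm and condition number.

**The limiting iteration.** Suppose all stored vectors $s$ are nonzero and parallel to $f$. Then $\hat y=\hat\Lambda s$ for each pair. The starting matrix is $I/\hat\Lambda$, and every update (2) leaves it unchanged. The iteration matrix $I-\eta H_tB$ is therefore

$$
G=\operatorname{diag}(\nu,r_1),\qquad \nu=1-1/\hat\Lambda\in[0,1-\eta].
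$$

Choose $\omega>0$ so small that $r_2:=r_1+\omega<\beta$ and $r_1-2\omega\ge\max\{r,\nu+2\omega\}$. Any matrix within operator distance $\omega$ of $G$ has three properties:

- its norm is at most $r_2$;
- it preserves the cone $\mathcal C=\{\theta:|\theta^{(1)}|\le|\theta^{(2)}|\}$;
- on $\mathcal C$, it multiplies $|\theta^{(2)}|$ by at least $r$.

The matrix $H_t$ depends only on the lines spanned by the at most $M$ stored vectors $s$. This dependence is continuous, since $\tau$ is continuous and $s^T\hat y>0$. So there is an angle $\alpha>0$ such that the iteration matrix is within $\omega$ of $G$ whenever all these lines are within angle $\alpha$ of the first axis.

**The pairs stay near the first axis.** Start at $\theta_0=(1,\delta)$ with $\delta\ne0$. During warmup, $\theta_t=(0,(1-\eta\lambda)^t\delta)$ for $t\ge1$. These are nonzero points of $\mathcal C$ with $\|\theta_t\|\le|\delta|r_2^t$.

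Suppose $\|\theta_i\|\le|\delta|r_2^i$ for $1\le i\le t$. For $k\le t$,

$$
\beta^{-k}\bar\theta_k=\theta_0+(1-\beta)\sum_{i=1}^k\beta^{-i}\theta_i,\qquad\text{so}\qquad \|\beta^{-k}\bar\theta_k-f\|\le\frac{|\delta|}{1-r_2/\beta}.
$$

Every pair formed at a time $k\le t$ therefore satisfies

$$
\big\|\beta^{T-k}s_k+(1-\beta^T)f\big\|\le\frac{2|\delta|}{1-r_2/\beta}.
$$

If $|\delta|$ is below a positive threshold independent of $t$, all these vectors are nonzero and within angle $\alpha$ of the first axis. The next preconditioned step then has the three properties above. In particular $\|\theta_{t+1}\|\le|\delta|r_2^{t+1}$, which closes the induction.

Thus the iterates remain in $\mathcal C$ after warmup, and each later step multiplies $|\theta^{(2)}_t|$ by at least $r$. Since $\mathcal L(\theta)\ge\frac\lambda2|\theta^{(2)}|^2$, we obtain $\liminf_t\mathcal L(\theta_t)^{1/t}\ge r^2$. Rescaling $\theta_0$ rescales all iterates, so the conclusion holds on an open cone of starting points. ∎
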